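\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ep}{\varepsilon}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Mn}{(\mathrm{M}_n)}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{question}{Question}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{Simultaneous higher-order stochastic dominance and inverse stochastic dominance under independent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $X,Y\in L^n$ share their first $n-1$ moments, and let $(-1)^{n-1}(\E[X^n]-\E[Y^n])>0$. Guan, Zou and Hu proved that some independent noise $Z$ makes $X+Z$ stochastically dominate $Y+Z$ in degree $n$. Under the same assumptions, we construct one noise that gives both this dominance and inverse stochastic dominance of degree $m(n)$. Here $m(n)=1,2,4,5,6$ for $n=1,\ldots,5$, while for $n\ge6$ we have $m(n)=3$ if $n\equiv2\pmod 4$ and $m(n)=4$ otherwise. No smaller degree works for all such pairs. If $X,Y\in L^{n+r}$, the noise can be taken in $L^r$, and in general it has no higher moments. When it has too few moments, the orders are defined through integrated differences. For $n$ divisible by four, another noise gives degree $n$ dominance together with third-degree inverse dominance in the opposite direction. We also answer negatively, for every $n\ge3$, the question of Guan, Zou and Hu on minimum order statistics.

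\medskip
\noindent\textbf{MSC2020 subject classification}: 60E15, 91B06

\noindent\textbf{Keywords}: Stochastic dominance; Inverse stochastic dominance; Background risk; Moments; Order statistics
\end{abstract}

\section{Introduction}

First-order and second-order stochastic dominance can be expressed through distribution functions or through quantile functions. From the third degree on, the two descriptions lead to different orders. Repeated integration of distribution functions gives \emph{$n$-th degree stochastic dominance} ($n$-SD, written $\ge_n$), which belongs to expected utility theory. Repeated integration of quantile functions gives \emph{$n$-th degree inverse stochastic dominance} ($n$-ISD, written $\ge_n^-$). The latter was introduced by \citet{MS89} and belongs to the dual theory of \citet{Yaari87} and to rank-dependent welfare analysis; see \citet{WY98}, \citet{DC10}, \citet{ELS20} and \citet{AHM21}.

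Moments impose necessary conditions on $n$-SD. We say that a pair $X,Y\in L^n$ satisfies \emph{condition $\Mn$} if
\begin{equation}\label{eq-M}
 \E[X^k]=\E[Y^k]\quad(k=0,\ldots,n-1),\qquad
 \gamma:=\frac{(-1)^{n-1}}{n!}\big(\E[X^n]-\E[Y^n]\big)>0 .
\end{equation}
By \citet{Fish80} and \citet{Obr84}, once the equalities hold, the inequality is necessary for $X>_nY$. It becomes sufficient after a suitable background risk is added: under $\Mn$, there is an independent $Z$ with $X+Z>_nY+Z$. This was proved by \citet{PST20} for $n=1,2$, and by \citet[Theorem 4.2]{GZH26} for all $n$. Both proofs rest on a lemma of \citet{RS88} and \citet{Mat04} about smoothing signed measures. For the first degree, see also \citet{Tar18}, and see \citet{MPST24} and \citet{FMT26} for explicit noises when the risks are bounded or have exponential moments.

These proofs use the linearity of $n$-SD in the distribution. For $m\ge3$, the inequalities defining $m$-ISD are nonlinear in the distribution, and the smoothing lemma does not apply to them. \citet{GZH26} close by asking for an inverse version of their theorem, with means of minimum order statistics in the role of moments. We know of no earlier result on inducing inverse dominance by noise, beyond what follows from the first two degrees.

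We show that condition $\Mn$ itself yields inverse dominance, and that the degree needed stays bounded as $n$ grows. Define
\begin{equation}\label{eq-mn}
 m(n)=\begin{cases}
 n, & n=1,2,\\
 n+1, & n=3,4,5,\\
 3, & n\ge6,\ n\equiv2\pmod4,\\
 4, & n\ge6,\ n\not\equiv2\pmod4.
 \end{cases}
\end{equation}
Our contributions are the following.

\begin{itemize}
\item[1.] If $r\ge0$ and $X,Y\in L^{n+r}$ satisfy $\Mn$, then there is an independent $Z\in L^r$ such that
\[
 X+Z>_nY+Z\qquad\hbox{and}\qquad X+Z>^-_{m(n)}Y+Z
\]
(Theorem \ref{th-main}). For $r=0$, the assumptions and the first conclusion are those of \citet{GZH26}. Section \ref{sect-2} explains how the orders are read when $Z$ has few moments.

\item[2.] Over the class of all such pairs, the degree $m(n)$ cannot be lowered and the exponent $r$ of the noise cannot be raised (Theorems \ref{th-degree} and \ref{th-moment}). In particular, the theorem of \citet{GZH26} remains true with $n$-ISD in place of $n$-SD exactly when $n\notin\{3,4,5\}$.

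\item[3.] If $\Mn$ holds and $4$ divides $n$, another noise gives $X+Z>_nY+Z$ and $X+Z<_3^-Y+Z$ (Theorem \ref{th-reverse}).

\item[4.] The question of \citet{GZH26} has a negative answer for every $n\ge3$, already for finitely supported risks, and whichever direction is given to its strict inequality (Theorem \ref{th-question}).
\end{itemize}

Section \ref{sect-2} fixes the definitions and gives a lower bound for differences of integrated quantile functions. The noise is constructed in Section \ref{sect-3}. Section \ref{sect-4} proves optimality, and Section \ref{sect-5} treats minimum order statistics. Two auxiliary lemmas are proved in Appendix \ref{sect-proofs}.

\section{Preliminaries}\label{sect-2}

We write $L^r$ for the random variables with finite absolute moment of order $r$, so that $L^0$ contains all random variables. The distribution function, survival function and left-continuous quantile function of $X$ are $F_X$, $S_X$ and $F_X^{-1}$. The expected minimum of $k$ independent copies of $X$ is $\mu^X_{1:k}$. A \emph{noise} is a random variable independent of $(X,Y)$. We use the convention $t_+^0=\id_{\{t\ge0\}}$.

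\subsection{The $n$-SD}

Put $F_X^{[k]}(x)=\E[(x-X)_+^{k-1}]/(k-1)!$. For $X,Y\in L^{n-1}$, the relation $X\ge_nY$ means $F_X^{[n]}\le F_Y^{[n]}$ on $\R$.

Suppose that $\Mn$ holds, and let $h_k=F_Y^{[k]}-F_X^{[k]}$ for $1\le k\le n$. Then
\[
 (k-1)!\,|h_k(x)|\le \E\big[(|X|-|x|)_+^{k-1}\big]+\E\big[(|Y|-|x|)_+^{k-1}\big].
\]
This is immediate for $x\le0$. For $x>0$, first subtract the equal quantities $\E[(x-X)^{k-1}]$ and $\E[(x-Y)^{k-1}]$. Hence $h_k$ is bounded and integrable, and for every noise $Z$ we may define
\[
 H_k(x)=\E[h_k(x-Z)].
\]
We have $H_1=F_{Y+Z}-F_{X+Z}$ and $H_k(x)=\int_{-\infty}^xH_{k-1}(t)\dd t$. These formulas also define $H_1$ and $H_2$ for any $X,Y\in L^1$.

We write $X+Z\ge_nY+Z$ if $H_n\ge0$, and $X+Z>_nY+Z$ if in addition $H_n\not\equiv0$. When $Z\in L^{n-1}$, we have $H_n=F_{Y+Z}^{[n]}-F_{X+Z}^{[n]}$, and this is the usual definition. For general $Z$, it is the sense in which the proof of the following theorem establishes dominance. Theorem \ref{th-moment} will show that this reading is needed.

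\begin{theorem}[{\citealp[Theorem 4.2]{GZH26}}]\label{th-GZH}
If $X,Y$ satisfy $\Mn$, then $X+Z>_nY+Z$ for some noise $Z$.
\end{theorem}

Our proofs do not use this theorem.

\subsection{The $n$-ISD}

Let $X,Y\in L^1$, and let $Z$ be any noise. Define
\[
 \Delta_1(p)=F_{X+Z}^{-1}(p)-F_{Y+Z}^{-1}(p),\qquad
 \Delta_m(p)=\int_0^p\Delta_{m-1}(y)\dd y\quad(m\ge2).
\]
Since $F^{-1}(y)>t$ if and only if $F(t)<y$, we have
\begin{equation}\label{eq-D1}
 \Delta_1(y)=\int_\R\big(\id_{\{F_{X+Z}(t)<y\}}-\id_{\{F_{Y+Z}(t)<y\}}\big)\dd t .
\end{equation}
Thus $\int_0^1|\Delta_1|\le\int_\R|H_1|\le\int_\R|F_X-F_Y|<\infty$, and $\Delta_m$ is continuous on $[0,1]$ for $m\ge2$.

We write $X+Z\ge_m^-Y+Z$ if $\Delta_m\ge0$ on $(0,1)$, and $X+Z>_m^-Y+Z$ if in addition $\Delta_m\not\equiv0$. When $Z\in L^1$, the function $\Delta_m$ is the difference of the two $m$-th integrated quantile functions, and this is the usual definition. Dominance of degree $m$ implies dominance of every larger degree, so a smaller $m$ is a stronger conclusion.

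The next formula is the version for differences of Proposition 2.6 in \citet{GZH26}.

\begin{proposition}\label{pr-rep}
For $m\ge2$ and $p\in[0,1]$,
\begin{equation}\label{eq-rep}
 (m-1)!\,\Delta_m(p)=\int_\R\Big[\big(p-F_{X+Z}(t)\big)_+^{m-1}-\big(p-F_{Y+Z}(t)\big)_+^{m-1}\Big]\dd t .
\end{equation}
In particular, $X+Z\ge_m^-Y+Z$ implies $\int_\R(S_{X+Z}^{m-1}-S_{Y+Z}^{m-1})\ge0$.
\end{proposition}

\begin{proof}
Multiply \eqref{eq-D1} by $(p-y)^{m-2}/(m-2)!$, integrate over $0<y<p$, and apply Fubini's theorem. For the last assertion, take $p=1$.
\end{proof}

For a continuous integrable function $u\ge0$, a bounded continuous function $v$, and $m\ge3$, set
\[
 J_m[u,v](q)=\int_{-\infty}^q\Big(\int_x^qu(t)\dd t\Big)^{m-3}u(x)v(x)\dd x .
\]

\begin{lemma}\label{le-tangent}
Suppose that $Y+Z$ has a positive continuous density $u$. For $q\in\R$ and $p=F_{Y+Z}(q)$,
\[
 \Delta_2(p)\ge H_2(q),\qquad (m-3)!\,\Delta_m(p)\ge J_m[u,H_2](q)\quad(m\ge3).
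\]
\end{lemma}

\begin{proof}
The function $y\mapsto(p-y)_+^{m-1}$ is convex. Using a supporting line at $y=F_{Y+Z}(t)$ in \eqref{eq-rep}, we obtain
\[
 (m-2)!\,\Delta_m(p)\ge\int_{-\infty}^q\big(p-F_{Y+Z}(t)\big)^{m-2}H_1(t)\dd t .
\]
The right side equals $H_2(q)$ for $m=2$. For $m\ge3$, integration by parts turns it into $(m-2)J_m[u,H_2](q)$.
\end{proof}

\section{Simultaneous dominance under independent noise}\label{sect-3}

We shall shrink $X$ and $Y$ by a factor $\ep$, which is equivalent to dilating the noise; dilation is also the device of \citet{MPST24}. For a noise density $f$, the leading terms of $H_n$ and $H_2$ are then $\gamma\ep^nf$ and $\gamma\ep^nf^{(n-2)}$. In view of Lemma \ref{le-tangent}, we need an $f$ for which $J_m[f,f^{(n-2)}]$ is positive, with a margin that absorbs the errors even in the tails. Lemma \ref{le-expansion} bounds the errors, and Lemma \ref{le-profile} supplies $f$.

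Fix $n\ge1$ and $r\ge0$. In this section, $c$ and $C$ are positive constants depending only on $n$ and $r$, whose values may change from line to line. Put $\br{x}=(1+x^2)^{1/2}$ and
\[
 w_s(x)=s^{-1/2}\br{x}^{-1/2}\br{x/s}^{-r-1},\qquad s\ge1 .
\]
Let $\mathcal G$ be the set of functions $g=w_1+\int w_s\,\nu(\mathrm{d}s)$, where $\nu$ is a measure on $[1,\infty)$ of mass at most one. Every $g\in\mathcal G$ is smooth and even, and
\begin{gather}
 w_1\le g\le2,\qquad \int_\R g\le C,\qquad |g^{(i)}(x)|\le C\br{x}^{-i}g(x)\quad(0\le i\le n),\label{eq-G1}\\
 \Big(\frac{\br{x}}{\br{y}}\Big)^{r+3/2}\le\frac{g(y)}{g(x)}\le\Big(\frac{\br{x}}{\br{y}}\Big)^{1/2}\qquad(|x|\le|y|).\label{eq-G2}
\end{gather}
These follow from the corresponding bounds for $w_s$. The derivative bounds use $s\br{x/s}\ge\br{x}$, and \eqref{eq-G2} uses $1\le\br{y/s}/\br{x/s}\le\br{y}/\br{x}$. The substitution $x=sy$ gives $\int w_s\le C$ and $\int|x|^rw_s(x)\dd x\le Cs^r$.

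We call a smooth function $f$ \emph{$(M,g)$-regular} if $|f^{(i)}(x)|\le M\br{x}^{-i}g(x)$ for all $x\in\R$ and $0\le i\le n$.

\begin{lemma}\label{le-expansion}
Let $X,Y\in L^{n+r}$ satisfy $\Mn$, and put $h_{k,\ep}=F_{\ep Y}^{[k]}-F_{\ep X}^{[k]}$ for $0<\ep\le1$. There are functions $g_\ep\in\mathcal G$ with $\int|x|^rg_\ep(x)\dd x<\infty$, and numbers $\omega_\ep$ tending to $0$ as $\ep\to0$, such that every $(M,g_\ep)$-regular $f$ satisfies, for all $x\in\R$,
\begin{align}
 \big|\ep^{-n}(h_{k,\ep}*f)(x)-\gamma f^{(n-k)}(x)\big|&\le CM\omega_\ep\br{x}^{k-n}g_\ep(x), && 1\le k\le n,\label{eq-exp1}\\
 \big|\E[f(x-\ep U)]-f(x)\big|&\le CM\omega_\ep\, g_\ep(x), && U\in\{X,Y\}.\label{eq-exp2}
\end{align}
\end{lemma}

The proof is a Taylor expansion and is given in Appendix \ref{sect-proofs}. Because $g_\ep$ varies with $\ep$, the constants in the next lemma have to be uniform over $\mathcal G$.

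\begin{lemma}\label{le-profile}
Let $n\ge3$ and $N=n-2$. Suppose that either $(\sigma,m)=(1,m(n))$, or $4$ divides $n$ and $(\sigma,m)=(-1,3)$. There are $M>0$ and $\tau\in(0,1]$, depending only on $n$ and $r$, with the following property. For every $g\in\mathcal G$, there is an $(M,g)$-regular function $\varphi\ge0$ such that
\[
 \sigma J_m[u,v](q)>0\qquad\hbox{for all }q\in\R
\]
whenever $u>0$ and $v$ are continuous and satisfy
\begin{equation}\label{eq-close}
 |u(x)-\varphi(x)|\le\tau g(x),\qquad |v(x)-\varphi^{(N)}(x)|\le\tau\br{x}^{-N}g(x),\qquad x\in\R .
\end{equation}
\end{lemma}

\begin{proof}
First, let $\sigma=1$. Put
\[
 b=2\lfloor N/4\rfloor,\qquad a=N-b,\qquad P(t)=t^a(1-t)^b .
\]
Since $b$ is even, $P\ge0$ on $[0,\infty)$ and $P^{(N)}=N!$. We shall use the two inequalities
\begin{equation}\label{eq-ab}
 a\ge b,\qquad \theta:=(m-1)(b+1)-(N+1)>0 .
\end{equation}
The first is clear. If $n\in\{3,4,5\}$, then $b=0$ and $m=N+3$, so $\theta=1$. If $n\ge6$ and $n\equiv2\pmod4$, then $N=2b$ and $m=3$, so again $\theta=1$. In the remaining cases $m=4$, $b\ge2$ and $N\le2b+3$, so $\theta\ge b-1>0$.

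We place scaled copies of $P$ along the negative half-line. Each copy is continued beyond $t=1$ and is removed only where the next copy is much larger. The first inequality in \eqref{eq-ab} controls the cost of starting a copy, and the second controls the cost of ending the last one.

\smallskip
\emph{Step 1: the left tail.} Fix a smooth $\chi:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. We choose parameters $\rho\ge8$, $\delta\in(0,1/6)$, $\eta\in(0,1/6)$ and $\tau$, in this order. Constants do not depend on a parameter that has not yet been fixed. For $j\ge0$, let
\[
 I_j=[-\rho^{j+1},-\rho^j],\qquad \ell_j=\rho^{j+1}-\rho^j,\qquad t_j(x)=\frac{x+\rho^{j+1}}{\ell_j},\qquad g_j=g(\rho^j).
\]
Then $t_j$ maps $I_j$ onto $[0,1]$, and $t_{j+1}=1+t_j/\rho$. By \eqref{eq-G2},
\[
 \rho^{-r-3/2}\le\lambda_j:=g_{j+1}/g_j\le2\rho^{-1/2}.
\]
Define
\[
 B(t)=P(t)\,\chi(t/\delta)\,\big[1-\chi(3\rho(t-1))\big],\qquad
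 \varphi_*(x)=\sum_{j\ge0}g_jB(t_j(x)).
\]
The sum is locally finite, and only the terms $j$ and $j+1$ contribute on $I_j$. There we have $\varphi_*(x)=g_jV_j(t_j(x))$, where
\[
 V_j(t)=P(t)\chi(t/\delta)+\lambda_jR(t),\qquad R(t)=P(1+t/\rho)\,[1-\chi(3t)],\qquad 0\le t\le1 .
\]
The function $R^{(N)}$ is bounded on $[0,1]$ uniformly in $\rho\ge8$. Fix $\rho$ so large that $2\rho^{-1/2}|R^{(N)}|\le1/2$ on $[0,1]$. Consider three ranges of $t$.

\begin{itemize}
\item On $[0,\delta]$, we have $V_j(t)=\lambda_jP(1+t/\rho)$, so $V_jV_j^{(N)}\ge0$.
\item On $[\delta,2\delta]$, we have $0\le V_j\le C(\delta^a+\delta^b)\le C\delta^b$ and $|V_j^{(N)}|\le C\delta^{a-N}=C\delta^{-b}$. Hence $|V_jV_j^{(N)}|\le C$.
\item On $[2\delta,1]$, we have $V_j\ge P$ and $V_j^{(N)}\ge N!-1/2\ge1/2$.
\end{itemize}
It follows that
\begin{equation}\label{eq-block}
 \int_0^tV_jV_j^{(N)}\ge-C\delta\quad(0\le t\le1),\qquad \int_0^1V_jV_j^{(N)}\ge c-C\delta .
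\end{equation}
Put $e_j=g_j^2\ell_j^{1-N}$. Since $e_{j+1}/e_j=\lambda_j^2\rho^{1-N}$, we have $c\le e_{j+1}/e_j\le1/2$. For $q\in I_j$ and small $\delta$,
\[
 A(q):=\int_{-\infty}^q\varphi_*\varphi_*^{(N)}
 =\sum_{i>j}e_i\int_0^1V_iV_i^{(N)}+e_j\int_0^{t_j(q)}V_jV_j^{(N)}
 \ge ce_{j+1}-C\delta e_j .
\]
Fix $\delta$ so small that $A\ge ce_j$ on $I_j$ for every $j$. We have $\int_{I_i}\br{x}^{-N}g^2\le Ce_i$, $\sum_{i\ge j}e_i\le2e_j$ and $e_0\ge c$. Therefore
\begin{equation}\label{eq-A}
 A(q)\ge c\int_{-\infty}^q\br{x}^{-N}g(x)^2\dd x\quad(q\le-1),\qquad A\ge c\ \hbox{ on }I_0 .
\end{equation}

\smallskip
\emph{Step 2: the right end.} Set
\[
 \varphi(x)=\varphi_*(x)\,\chi\big((1-t_0(x))/\eta\big),
\]
and define $q_0<q_1$ by $t_0(q_0)=2/3$ and $t_0(q_1)=1-2\eta$. Then $\varphi=\varphi_*$ on $(-\infty,q_1]$. On $[q_1,\infty)$, the function $\varphi$ equals $g_0P(t_0)\chi((1-t_0)/\eta)$. There it vanishes outside an interval of length $C\eta$, and satisfies $\varphi\le C\eta^b$ and $|\varphi^{(N)}|\le C\eta^{b-N}$.

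Let $q\ge q_0$ and $q'=\min\{q,q_1\}$. The interval $[q',q]$ contributes to $J_m[\varphi,\varphi^{(N)}](q)$ at most
\[
 C\eta^{(m-3)(b+1)}\,\eta^{2b-N}\,\eta=C\eta^\theta
\]
in absolute value. If $m=3$, the contribution of $(-\infty,q']$ is $A(q')\ge c$. If $m\ge4$, integration by parts shows that this contribution is
\[
 \Big(\int_{q'}^q\varphi\Big)^{m-3}A(q')+(m-3)\int_{-\infty}^{q'}\Big(\int_x^q\varphi\Big)^{m-4}\varphi(x)A(x)\dd x .
\]
The first term and the integrand are nonnegative. When $t_0(x)\in[1/3,1/2]$, we have $\varphi(x)\ge c$, $A(x)\ge c$ and $\int_x^q\varphi\ge g_0\ell_0\int_{1/2}^{2/3}P\ge c$. So the contribution is again at least $c$. Since $\theta>0$, we can fix $\eta$ such that
\begin{equation}\label{eq-Jright}
 J_m[\varphi,\varphi^{(N)}](q)\ge c\qquad(q\ge q_0).
\end{equation}
On $I_j$ we now have $|\varphi^{(i)}|\le Cg_j\ell_j^{-i}$ for $0\le i\le n$, and $\varphi=0$ on $[-1,\infty)$. By \eqref{eq-G2}, $\varphi$ is $(M,g)$-regular for some $M=M(n,r)$.

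\smallskip
\emph{Step 3: perturbation.} If \eqref{eq-close} holds with $\tau\le1$, then
\begin{equation}\label{eq-pert}
 |uv-\varphi\varphi^{(N)}|\le(2M+1)\tau\br{x}^{-N}g^2 .
\end{equation}
For small $\tau$, \eqref{eq-A} gives $J_3[u,v]>0$ on $(-\infty,q_0]$. The same holds for $J_m[u,v]$ when $m\ge4$, because
\[
 J_m[u,v](q)=(m-3)\int_{-\infty}^q\Big(\int_x^qu\Big)^{m-4}u(x)\,J_3[u,v](x)\dd x .
\]
Moreover, $\int|u-\varphi|\le C\tau$. Together with \eqref{eq-G1} and \eqref{eq-pert}, this gives
\[
 \sup_{q\in\R}\big|J_m[u,v](q)-J_m[\varphi,\varphi^{(N)}](q)\big|\le C\tau .
\]
By \eqref{eq-Jright}, a small $\tau=\tau(n,r)$ therefore gives $J_m[u,v]>0$ on $[q_0,\infty)$ as well.

\smallskip
Next, let $\sigma=-1$. Now $N/2$ is odd. Take $P(t)=[t(1-t)]^{N/2}$, so that $P^{(N)}=-N!$. With $\rho=8$, put
\[
 B(t)=P(t)\chi(t/\delta)\chi((1-t)/\delta),\qquad \varphi(x)=\sum_{j\ge0}g_jB(t_j(x)).
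\]
The summands are nonnegative and have disjoint supports. We have $-BB^{(N)}=N!\,P$ on $[2\delta,1-2\delta]$, and $|BB^{(N)}|\le C\delta^{N/2}\delta^{-N/2}=C$ elsewhere. Thus \eqref{eq-block} holds with $-BB^{(N)}$ as integrand. As in Step 1, a small fixed $\delta$ gives \eqref{eq-A} for $A=-J_3[\varphi,\varphi^{(N)}]$. This function is constant on $[-1,\infty)$ and $\int g^2\le C$, so the first inequality in \eqref{eq-A} extends to all $q\in\R$. Regularity follows as in Step 2, and \eqref{eq-pert} completes the proof.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{th-main}
Let $n\ge1$ and $r\ge0$, and let $X,Y\in L^{n+r}$ satisfy $\Mn$. Then there is a noise $Z\in L^r$, with a smooth positive density, such that
\[
 X+Z>_nY+Z\qquad\hbox{and}\qquad X+Z>^-_{m(n)}Y+Z ,
\]
where $m(n)$ is given by \eqref{eq-mn}. In fact, $H_n>0$ on $\R$ and $\Delta_{m(n)}>0$ on $(0,1)$.
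\end{theorem}

\begin{proof}
Let $g=g_\ep$ be given by Lemma \ref{le-expansion}. For $n\le2$, take $f=g$. For $n\ge3$, take $\varphi$ from Lemma \ref{le-profile} with $\sigma=1$, and set $f=\varphi+c_0g$. By \eqref{eq-G1}, we can choose $c_0=c_0(n,r)>0$ so that $(u,v)=(f,f^{(N)})$ satisfies \eqref{eq-close} with $\tau/2$ in place of $\tau$. In both cases $f$ is $(C,g)$-regular and $f\ge cg$, with constants independent of $\ep$.

Let $\kappa=\int f$, and let $W$ be a noise with density $f/\kappa$. Then $W\in L^r$. Consider the functions $H_k$ and $\Delta_m$ for the triple $(\ep X,\ep Y,W)$, so that $\kappa H_k=h_{k,\ep}*f$. By \eqref{eq-exp1} with $k=n$,
\[
 \kappa\ep^{-n}H_n\ge(c\gamma-C\omega_\ep)\,g>0
\]
for all small $\ep$. If $n=1$, this gives $\Delta_1>0$, since both distribution functions are continuous and strictly increasing. If $n=2$, it gives $\Delta_2>0$ by Lemma \ref{le-tangent}.

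For $n\ge3$, put
\[
 u(x)=\E[f(x-\ep Y)],\qquad v(x)=\frac{\kappa H_2(x)}{\gamma\ep^n}.
\]
By \eqref{eq-exp2}, and \eqref{eq-exp1} with $k=2$, these functions satisfy \eqref{eq-close} for all small $\ep$. Hence $J_{m(n)}[u,v]>0$ on $\R$. The density of $\ep Y+W$ is $u/\kappa$, and $J_{m(n)}[u/\kappa,H_2]$ is a positive multiple of $J_{m(n)}[u,v]$. Lemma \ref{le-tangent} now gives $\Delta_{m(n)}>0$ on $(0,1)$.

These inequalities are preserved when all three variables are multiplied by a positive constant. So $Z=W/\ep$ has the required properties.
\end{proof}

When $4$ divides $n$, the same construction can make the two orders disagree.

\begin{theorem}\label{th-reverse}
Under the assumptions of Theorem \ref{th-main}, suppose that $4$ divides $n$. Then there is a noise $Z\in L^r$ such that $X+Z>_nY+Z$ and $X+Z<_3^-Y+Z$.
\end{theorem}

\begin{proof}
Repeat the preceding proof with $\sigma=-1$ in Lemma \ref{le-profile} and with $u(x)=\E[f(x-\ep X)]$. We obtain $H_n>0$ and $J_3[u,-v]>0$. Lemma \ref{le-tangent}, with the two risks interchanged, gives $\Delta_3<0$ on $(0,1)$.
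\end{proof}

\section{Optimality of the degree and of the moment bound}\label{sect-4}

To show that $m(n)$ cannot be lowered, we need one pair that resists every noise. We join the two laws by a path solving a differential equation with constant coefficients. The equation is unchanged by convolution, so the same computation applies to every $Z$. The following lemma is proved in Appendix \ref{sect-proofs}.

\begin{lemma}\label{le-flow}
Let $n\ge2$ and $\beta\in\R$. There are positive probability densities $\pi_s$, $0\le s\le1$, smooth in $(s,x)$, such that
\begin{equation}\label{eq-flow}
 \partial_s\pi_s=-\pi_s^{(n)}+\beta\pi_s^{(n+1)} .
\end{equation}
Moreover, $|\pi_s^{(i)}(x)|\le C_ie^{-\alpha|x|}$ for every $i\ge0$, where $\alpha>0$ and $C_i$ do not depend on $s$.
\end{lemma}

\begin{theorem}\label{th-degree}
For every $n\ge2$, there are $X,Y$ with smooth, exponentially decaying densities that satisfy $\Mn$ and for which no noise $Z$ gives $X+Z\ge^-_{m(n)-1}Y+Z$.
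\end{theorem}

\begin{proof}
Let $X$ and $Y$ have densities $\pi_1$ and $\pi_0$, with $\beta$ to be chosen below. By \eqref{eq-flow}, the derivative of $\int x^k\pi_s(x)\dd x$ in $s$ is zero for $k<n$ and is $(-1)^{n-1}n!$ for $k=n$. Thus $\Mn$ holds with $\gamma=1$.

Let $Z$ be any noise. Put $f_s(x)=\E[\pi_s(x-Z)]$, and let $S_s$ be the survival function of this density. Each derivative of $f_s$ is bounded and integrable, with bounds uniform in $s$, and vanishes at $\pm\infty$. This justifies the integrations by parts below. We have
\[
 \partial_sS_s=f_s^{(n-1)}-\beta f_s^{(n)},
\]
and consequently
\begin{equation}\label{eq-path}
 \int_\R\big(S_{X+Z}^j-S_{Y+Z}^j\big)=j\int_0^1\!\int_\R S_s^{j-1}\big(f_s^{(n-1)}-\beta f_s^{(n)}\big)\dd x\dd s .
\end{equation}
By Proposition \ref{pr-rep}, $(j+1)$-ISD fails if the inner integral is negative for all $s$. We omit the subscript $s$ when computing this integral, and distinguish four cases.

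\smallskip
\emph{Case 1: $n\equiv2\pmod4$.} Take $\beta=0$ and let $\bar f=\int_0^1f_s\dd s$. Then $H_1=\bar f^{(n-1)}$ and $H_2=\bar f^{(n-2)}$. A derivative of positive order of the density $\bar f$ has integral zero and is not identically zero, so it takes negative values. For $n=2$, this excludes $1$-ISD. For $n\ge6$, choose $q$ with $H_2(q)<0$. Lemma \ref{le-tangent}, with the risks interchanged, gives $\Delta_2(F_{X+Z}(q))\le H_2(q)<0$. This excludes $2$-ISD.

\smallskip
\emph{Case 2: $m(n)=4$.} For $i\ge1$,
\[
 \int Sf^{(i)}=\int ff^{(i-1)}=
 \begin{cases}0,& i\hbox{ even},\\[2pt] (-1)^{l}\int\big(f^{(l)}\big)^2,& i=2l+1.\end{cases}
\]
Take $\beta=0$ if $4$ divides $n$, and $\beta=(-1)^{(n-1)/2}$ if $n$ is odd. In both cases the inner integral in \eqref{eq-path} is negative for $j=2$. This excludes $3$-ISD.

\smallskip
\emph{Case 3: $n=4$.} Take $\beta=0$ and $j=3$. Since $\int f^2f'=0$,
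\[
 \int S^2f'''=2\int Sff''=-2\int S(f')^2<0 .
\]
This excludes $4$-ISD.

\smallskip
\emph{Case 4: $n=5$.} Take $\beta=0$ and $j=4$. We have $ff'''=(ff''-(f')^2/2)'$ and $\int Sf^2f''=-2\int Sf(f')^2$. Therefore
\[
 \int S^3f^{(4)}=3\int S^2ff'''=6\int Sf\Big(ff''-\frac12(f')^2\Big)=-15\int Sf(f')^2<0 .
\]
This excludes $5$-ISD.
\end{proof}

The signs of integrals of the form $\int S^{j-1}S^{(n)}$ also govern the $L^p$-contractivity of higher-order evolution equations. The inequality in Case 3 has a counterpart in the work of \citet{LM99} on fourth-order operators acting on nonnegative functions.

Theorems \ref{th-main} and \ref{th-degree} together determine all the degrees that $\Mn$ guarantees.

\begin{corollary}
Let $n,m\ge1$. Every pair satisfying $\Mn$ admits a noise $Z$ with $X+Z>_m^-Y+Z$ if and only if $m\ge m(n)$. In particular, Theorem \ref{th-GZH} holds with $>_n^-$ in place of $>_n$ if and only if $n\notin\{3,4,5\}$.
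\end{corollary}

We turn to the moments of the noise. For integer $r$, and for $n$-SD alone, a noise in $L^r$ can also be obtained from the proof of Theorem \ref{th-GZH} by using the moment version of the smoothing lemma \citep[Lemma 4.1]{GZH26}. For $n=1$, \citet{FMT26} remark that integrable risks need not admit an integrable noise. The next theorem shows that a loss of $n$ moments cannot be avoided.

\begin{theorem}\label{th-moment}
For every $n\ge1$ and $r\ge0$, there are $X,Y\in L^{n+r}$ satisfying $\Mn$ such that every noise with $X+Z\ge_nY+Z$ has $\E[Z_-^{r'}]=\infty$ for all $r'>r$.
\end{theorem}

\begin{proof}
Let $X$ have density proportional to $|x|^{-n-r-1}(\log|x|)^{-2}$ on $(-\infty,-2]$. Then $X\in L^{n+r}$, and $\E[X_-^{n+r'}]=\infty$ for $r'>r$. The vector $(\E[X],\ldots,\E[X^n])$ is interior to the convex hull of $\{(x,\ldots,x^n):x\in\R\}$. Otherwise, separation would give a nonconstant polynomial $Q\ge0$ with $\E[Q(X)]\le0$, which is impossible as $X$ has a density. Perturbing the last coordinate, we find a finitely supported $Y$ such that $\Mn$ holds.

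Suppose that $H_n\ge0$. The function
\[
 T(y)=\int_{-\infty}^yh_n=F_Y^{[n+1]}(y)-F_X^{[n+1]}(y)
\]
is bounded, and $\E[T(y-Z)]=\int_{-\infty}^yH_n\ge0$. Choose $L>0$ such that $Y\ge-L$ and $\P(|Z|\le L)\ge1/2$. For $y<-L$ we have $T(y)=-\E[(y-X)_+^n]/n!$.

Let $x>2L$. Then $T(-x-Z)\le0$ on $\{Z>L-x\}$, and this event contains $\{|Z|\le L\}$. Hence
\[
 0\le\E[T(-x-Z)]\le\|T\|_\infty\,\P(Z_-\ge x-L)-\frac1{2\,n!}\,\E\big[(X_--x-L)_+^n\big].
\]
Move the last term to the left, multiply by $x^{r'-1}$, and integrate over $x>2L$. We find that $\E[Z_-^{r'}]<\infty$ would imply $\E[X_-^{n+r'}]<\infty$.
\end{proof}

Let $n\ge2$. If $X,Y\in L^{2n-1}$, Theorem \ref{th-main} gives $Z\in L^{n-1}$, and both conclusions hold in the usual sense. By Theorem \ref{th-moment}, the exponent $2n-1$ cannot be reduced: below it, there are pairs for which every noise producing $n$-SD makes $F_{X+Z}^{[n]}$ and $F_{Y+Z}^{[n]}$ identically infinite.

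\section{Minimum order statistics under independent noise}\label{sect-5}

Let $n\ge3$, and let $X,Y\in L^1$ satisfy $\mu_{1:j}^X=\mu_{1:j}^Y$ for $j<n$ and $\mu_{1:n}^X>\mu_{1:n}^Y$. Question 1 of \citet{GZH26} asks whether some noise gives $X+Z<_n^-Y+Z$.

The direction is taken from their Theorem 3.8(i), whose inequality should be reversed. Indeed, for $Z=0$, formula \eqref{eq-rep} gives $\mu^X_{1:n}-\mu^Y_{1:n}=n!\int_0^1\Delta_n$, so $X<_n^-Y$ implies $\mu_{1:n}^X<\mu_{1:n}^Y$. We therefore treat both directions. In the next theorem, the case $\sigma=-1$ answers the question as printed, after the names $X$ and $Y$ are exchanged. The case $\sigma=1$ answers the question with the direction corrected.

\begin{theorem}\label{th-question}
For every $n\ge3$ and $\sigma\in\{-1,1\}$, there are bounded integer-valued $X,Y$ with
\[
 \mu_{1:j}^X=\mu_{1:j}^Y\quad(j=1,\ldots,n-1),\qquad \sigma\big(\mu_{1:n}^X-\mu_{1:n}^Y\big)>0,
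\]
for which no noise $Z$ gives $X+Z\ge_n^-Y+Z$.
\end{theorem}

\begin{proof}
\emph{Step 1: the pair.} Put $R=n+1$ and $\Lambda=R+n$. Let $\xi$ be uniform on $\{0,\ldots,n\}$, and write $s_i=\P(\xi>i)$ for $0\le i<n$. For small $\ep>0$, let $Y$ take values in $\{-1,0,\ldots,n\}$, and let $X$ take values in $\{-R\}\cup\{0,\ldots,n\}$, with
\[
 \P(Y=-1)=R\ep,\quad \P(Y>i)=s_i,\qquad \P(X=-R)=\ep,\quad \P(X>i)=s_i'\qquad(0\le i<n).
\]
Then
\[
 \mu_{1:j}^Y=\sum_is_i^j-\big[1-(1-R\ep)^j\big],\qquad
 \mu_{1:j}^X=\sum_i(s_i')^j-R\big[1-(1-\ep)^j\big].
\]
Both subtracted terms are $jR\ep+O(\ep^2)$. The $s_i$ are distinct, so the Jacobian of $s\mapsto(\sum_is_i^j)_{j=1}^n$ is a nonzero multiple of a nonzero Vandermonde determinant. By the inverse function theorem, we can choose $s'=s+O(\ep^2)$ such that $\mu_{1:j}^X-\mu_{1:j}^Y$ equals $0$ for $j<n$ and $\sigma\ep^2$ for $j=n$. For small $\ep$, all the listed values have positive probability.

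\smallskip
\emph{Step 2: shifted minima.} Let $k=n-1$, and let $X_i,Y_i,\xi_i$ be independent copies of $X,Y,\xi$. Define the bounded continuous function
\[
 D(z)=\E\Big[\min_{i\le k}(Y_i+z_i)\Big]-\E\Big[\min_{i\le k}(X_i+z_i)\Big],\qquad z\in\R^k .
\]
It is invariant under a common shift of the coordinates. We claim that, for small $\ep$,
\begin{equation}\label{eq-Dpos}
 D\ge0\ \hbox{ on }\R^k,\qquad D(0,d,\ldots,d)>0\ \hbox{ for }0<d<\Lambda .
\end{equation}

First, let $z\in\mathbb Z^k$ with $\min_iz_i=0$. A coordinate larger than $\Lambda$ can be replaced by $\Lambda$ without changing either minimum. So only finitely many $z$ need to be considered.

Suppose that no coordinate lies in $\{1,\ldots,n\}$, and that $j$ coordinates are zero. Each nonzero coordinate has $Y_i+z_i\ge n$, so the first expectation in $D(z)$ equals $\mu_{1:j}^Y$. The second is at most $\mu_{1:j}^X=\mu_{1:j}^Y$. It is strictly smaller if $0<z_i<\Lambda$ for some $i$, because with positive probability $X_i=-R$ and all the other copies equal $n$.

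Suppose instead that $z_{i_0}\in\{1,\ldots,n\}$ for some $i_0$. Put
\[
 W_i=\min_{l\ne i}(\xi_l+z_l),\qquad \zeta_i(x)=\E[\min\{x+z_i,W_i\}].
\]
The law of $Y$ is obtained from that of $\xi$ by moving mass $R\ep$ from $0$ to $-1$. Up to $O(\ep^2)$, the law of $X$ is obtained by moving mass $\ep$ from $0$ to $-R$. Expanding the product laws gives
\[
 D(z)=\ep\sum_{i=1}^k\big[R\zeta_i(-1)-\zeta_i(-R)-(R-1)\zeta_i(0)\big]+O(\ep^2).
\]
Every bracket is nonnegative, since $\zeta_i$ is concave. As $\P(W_{i_0}=0)>0$, the function $\zeta_{i_0}$ has a kink at $-z_{i_0}\in(-R,0)$, and its bracket is positive. Thus $D(z)>0$ for small $\ep$.

This proves \eqref{eq-Dpos} at integer points. Since $X$ and $Y$ are integer-valued and $\int_0^1\lfloor x+t\rfloor\dd t=x$, we have
\[
 D(z)=\int_0^1D\big(\lfloor z_1+t\rfloor,\ldots,\lfloor z_k+t\rfloor\big)\dd t,\qquad z\in\R^k .
\]
For $0<d<\Lambda$, the integer $\lfloor d+t\rfloor$ lies in $\{1,\ldots,\Lambda-1\}$ for a set of $t\in(0,1)$ of positive measure. Hence \eqref{eq-Dpos} holds in general.

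\smallskip
\emph{Step 3: no noise works.} Suppose that $X+Z\ge_n^-Y+Z$, and let $Z_1,\ldots,Z_k$ be independent copies of $Z$. By Proposition \ref{pr-rep} and Fubini's theorem,
\[
 0\le\int_\R\big(S_{X+Z}^k-S_{Y+Z}^k\big)=-\E[D(Z_1,\ldots,Z_k)].
\]
Since $D$ is continuous and nonnegative, it vanishes whenever all its arguments lie in the support of $Z$. By \eqref{eq-Dpos}, distinct support points are at least $\Lambda$ apart.

Thus $Z$ is discrete, and the intervals $[z-R,z+n)$ attached to its atoms $z$ are disjoint. Outside them, $F_{X+Z}=F_{Y+Z}$. On the interval attached to $z$,
\[
 F_{X+Z}(t)=\P(Z<z)+\P(Z=z)F_X(t-z),
\]
and likewise for $Y$. Fix an atom $z_0$, and evaluate \eqref{eq-rep} with $m=n$ and $p=\P(Z<z_0)+\ep\P(Z=z_0)$.

An interval with $z<z_0$ contributes a linear combination of the integrals $\int(S_X^j-S_Y^j)$ with $j<n$, all of which vanish. On an interval with $z>z_0$, both distribution functions exceed $p$, so its contribution is also zero. On the interval attached to $z_0$, we have $F_{X+Z}\ge p$ throughout, whereas $F_{Y+Z}<p$ on $[z_0-R,z_0-1)$. Therefore $\Delta_n(p)<0$, a contradiction.
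\end{proof}

Theorem \ref{th-reverse} covers only multiples of four, which leaves the following problem open.

\begin{question}
For which pairs $(n,m)$ does $\Mn$ always guarantee a noise $Z$ with $X+Z>_nY+Z$ and $X+Z<_m^-Y+Z$?
\end{question}

\appendix

\section{Proofs}\label{sect-proofs}

\subsection{Proof of Lemma \ref{le-expansion}}

With sums taken over $U\in\{X,Y\}$, put
\[
 \omega_\ep=\sum_U\E\big[(1+|U|^n)\min\{1,\ep|U|\}\big],\qquad
 \nu(A)=\frac1{2\omega_\ep}\sum_U\E\big[|U|^n\id_{\{2\ep|U|\in A\}}\big],\quad A\subset[1,\infty).
\]
Then $\omega_\ep>0$, and $\omega_\ep\to0$ by dominated convergence. The measure $\nu$ has mass at most one, and it has a finite $r$-th moment because $X,Y\in L^{n+r}$. So $g=g_\ep:=w_1+\int w_s\,\nu(\mathrm{d}s)$ belongs to $\mathcal G$, and $\int|x|^rg(x)\dd x<\infty$. Since $s^{-1}\id_{\{s>\br{x}\}}\le Cw_s(x)$, we have
\begin{equation}\label{eq-tail}
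 \E\big[\ep^{-1}|U|^{n-1}\id_{\{2\ep|U|>\br{x}\}}\big]\le C\omega_\ep\,g(x).
\end{equation}

By linearity we may assume that $M=1$. Fix $k\in\{1,\ldots,n\}$, and let
\[
 \phi(x)=\int_0^x\frac{(x-z)^{k-1}}{(k-1)!}f(z)\dd z
 =\int_\R\frac{(x-z)_+^{k-1}-(x-z)^{k-1}\id_{\{z<0\}}}{(k-1)!}\,f(z)\dd z ,
\]
so that $\phi^{(k)}=f$. The kernel in the last integral is bounded in absolute value by $|x|^{k-1}$. Its subtracted term is a polynomial in $x$ of degree less than $n$. Fubini's theorem and \eqref{eq-M} therefore give
\begin{align}
 (h_{k,\ep}*f)(x)&=\E[\phi(x-\ep Y)]-\E[\phi(x-\ep X)]\nonumber\\
 &=\gamma\ep^nf^{(n-k)}(x)+\E[\mathcal R(x,\ep Y)]-\E[\mathcal R(x,\ep X)],\label{eq-taylor}
\end{align}
where $\mathcal R(x,y)=\phi(x-y)-\sum_{l=0}^n\phi^{(l)}(x)(-y)^l/l!$.

Suppose that $|y|\le\br{x}/2$. Between $x$ and $x-y$, the functions $\br{\cdot}$ and $g$ are comparable to their values at $x$, by \eqref{eq-G2}. Taylor's formula gives
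\[
 |\mathcal R(x,y)|\le C|y|^{n+1}\br{x}^{k-n-1}g(x).
\]
Suppose next that $|y|>\br{x}/2$. The Taylor remainder after the terms $l\le k-1$ is at most $|y|^{k-1}\int|f|\le C\br{x}^{k-n}|y|^{n-1}$ in absolute value. Each term with $k\le l\le n$ is at most $C|y|^l\br{x}^{k-l}g(x)\le C|y|^n\br{x}^{k-n}g(x)$ in absolute value. In both cases,
\[
 |\mathcal R(x,y)|\le C\br{x}^{k-n}\Big[|y|^n\min\{1,|y|\}\,g(x)+|y|^{n-1}\id_{\{2|y|>\br{x}\}}\Big].
\]
Substituting $y=\ep U$ and using \eqref{eq-tail} and \eqref{eq-taylor}, we obtain \eqref{eq-exp1}.

The mean value theorem and the bound $|f|\le2$ give, in the same way,
\[
 |f(x-y)-f(x)|\le C\big[\min\{1,|y|\}\,g(x)+\id_{\{2|y|>\br{x}\}}\big].
\]
On the event $\{2\ep|U|>\br{x}\}$ we have $\ep^{-1}|U|^{n-1}\ge2^{1-n}$. Hence \eqref{eq-exp2} also follows from \eqref{eq-tail}. \qed

\subsection{Proof of Lemma \ref{le-flow}}

Let $Q(z)=-z^n+\beta z^{n+1}$, and define
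\[
 \psi_s(x)=\frac1{2\pi}\int_\R\exp\big(\mathrm{i}tx-t^{2n}+sQ(\mathrm{i}t)\big)\dd t,\qquad 0\le s\le1 .
\]
Since $2n>n+1$, this is a real Schwartz function, smooth in $s$. It has integral one and solves \eqref{eq-flow}. Moving the contour to $\operatorname{Im}t=\pm1$ shows that $|\psi_s^{(j)}(x)|\le C_je^{-|x|}$, uniformly in $s$.

For $0<\alpha<1/2$, let $\ell(x)=(\alpha/2)e^{-\alpha|x|}$ and $\pi_s=\psi_s*\ell$. Then $\pi_s$ has integral one, solves \eqref{eq-flow}, and satisfies the stated derivative bounds. Finally,
\[
 \Big|\frac{\pi_s(x)}{\ell(x)}-1\Big|\le C_0\int_\R e^{-|y|}\big(e^{\alpha|y|}-1\big)\dd y .
\]
The right side is less than one for small $\alpha$, and then every $\pi_s$ is positive. \qed

\end{document}
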